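\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Guaranteed ordering of the Parameter-Less Self-Organizing Map with any number of nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parameter-Less Self-Organizing Map (PLSOM) computes its learning rate and neighbourhood size from the current fitting error. Berglund and Sitte gave a computer-assisted argument that a simplified PLSOM with three nodes and uniform input becomes ordered, and conjectured the same for longer chains. We prove that a chain of any length becomes ordered almost surely, for every bounded input distribution with infinite support. The ordering time has an exponential tail, uniformly in the initial state. The result covers the nearest-neighbour chains of the conjecture as well as the original Gaussian algorithm, and the requirement of infinite support cannot be removed. We also treat finite training sets, and show that in higher dimensions a PLSOM with zero minimum neighbourhood size visits every open set of configurations.
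\end{abstract}

\section{Introduction}

The Self-Organizing Map (SOM) \cite{kohonen} fits a lattice of nodes to a stream of inputs. Its best understood property is ordering: when a chain of nodes is trained on real numbers, the weights end up monotone along the chain. The PLSOM of Berglund and Sitte \cite{bs} removes the annealing schedules of the SOM by letting the error of the winning node set the size and the reach of each update. This puts it outside the ordering theorems for the SOM. Its learning rate depends on the input, the state and the whole history, and has no positive lower bound. The influence of the winner on its neighbours may even vanish faster than any power of the error.

\subsection{Previous works}

For the SOM with constant learning rate, Cottrell and Fort \cite{cf} gave the first complete proof of ordering, for uniform input and two neighbours. Bouton and Pag\`es \cite{bp} treated non-uniform input. Other neighbourhood functions were studied by Erwin, Obermayer and Schulten \cite{eos} and by Fort and Pag\`es \cite{fp95}. The survey \cite[Theorem 1]{cfp} summarises this work as an exponential moment bound on the ordering time, for input without atoms. Sadeghi \cite{sadeghi} considered $2k$ neighbours, a general class of inputs and non-increasing learning rates. Flanagan showed that two suitable input intervals suffice when every node is updated at every step \cite{fl96}, and handled narrower neighbourhoods under further conditions on the support \cite{fl97,fl01}. In all these works the learning rate and the neighbourhood are prescribed in advance.

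In higher dimensions the SOM can reach a coordinatewise monotone state if its neighbourhood function is everywhere positive and decreasing \cite{fl96}, and can leave such a state if it has eight neighbours \cite{fp96}. Without neighbours it is an irreducible Markov chain; irreducibility with neighbours is discussed as an expected property in \cite[Section 5.1]{cfp}.

For the PLSOM, the only result on reaching order that we know is \cite[Lemma 4]{bs}. It assumes three nodes, uniform input on $[0,1]$, a fixed linear neighbourhood and a normalising variable frozen at $1$. Its argument is a numerical check of the expected update on a fine grid. The same paper conjectures ordering for every chain in which only the winner and its immediate neighbours are updated, and leaves higher-dimensional input open.

\subsection{Overview}

We remove all four restrictions of the three-node result and prove the conjecture, without computer assistance. Section \ref{algorithm} defines the algorithm and Section \ref{ordering} states the theorems. Section \ref{analysis} explains the method, Section \ref{applications} gives some consequences and Section \ref{conclusion} concludes. The proofs are in Appendices \ref{appA}--\ref{appC}.

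\section{Algorithm}\label{algorithm}

Except in Section \ref{higher} and Appendix \ref{appC}, the nodes $1,\dots,N$ form a chain. The initial weights and the inputs lie in a compact interval $I$ of length $D>0$. A state $w=(w_1,\dots,w_N)$ is \emph{ordered} if it is strictly increasing or strictly decreasing, and $\tau$ is the first time at which the state is ordered. Unless we say otherwise, the inputs $x(0),x(1),\dots$ are independent with common distribution $\mu$. The closed support of $\mu$ is denoted $S$.

\subsection{The ordinary SOM algorithm}

The winner $c(t)$ is a node whose weight is nearest to $x(t)$. Ties may be broken by any measurable rule that does not look at future inputs. The SOM performs the update
\begin{equation}\label{som}
w_i(t+1)=w_i(t)+\alpha(t)\,h(|i-c(t)|)\,[x(t)-w_i(t)],
\end{equation}
with learning rate $\alpha(t)$ and neighbourhood function $h$.

\subsection{The PLSOM algorithm}

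The PLSOM computes the error $e(t)=|x(t)-w_{c(t)}(t)|$ and then
\begin{equation}\label{eps}
r(t)=\max(e(t),r(t-1)),\qquad \epsilon(t)=e(t)/r(t),
\end{equation}
\begin{equation}\label{plsom}
w_i(t+1)=w_i(t)+\epsilon(t)\,h(|i-c(t)|,\epsilon(t))\,[x(t)-w_i(t)].
\end{equation}
Nothing moves when $e(t)=0$. We allow any starting value $r(-1)=r_*\ge0$. The original algorithm has $r_*=0$, while $r_*\ge D$ freezes $r$.

We assume that, for some $q\in(0,1)$, all integers $k\ge0$ and all $\epsilon\in(0,1]$:
\begin{description}
\item[(H1)] $h(0,\epsilon)=1$ and $h(1,\epsilon)>0$;
\item[(H2)] $0\le h(k+1,\epsilon)\le q\,h(k,\epsilon)$;
\item[(H3)] $h(k,\epsilon)$ is non-decreasing in $\epsilon$.
\end{description}
Only the values with $k<N$ matter. So if $h$ does not depend on $\epsilon$, (H2) just says that $h$ decreases strictly until it reaches zero. An example is the function $1,\frac12,0,0,\dots$ of the three-node result.

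The original algorithm uses the Gaussian
\begin{equation}\label{gauss}
h(k,\epsilon)=\exp\bigl(-k^2/\Theta(\epsilon)^2\bigr),
\end{equation}
where $\Theta(\epsilon)$ is one of
\begin{equation}\label{theta}
\begin{gathered}
\max(\beta\epsilon,\theta_{min}),\qquad (\beta-\theta_{min})\epsilon+\theta_{min},\\
(\beta-\theta_{min})\ln\bigl(1+(\exp(1)-1)\epsilon\bigr)+\theta_{min},
\end{gathered}
\end{equation}
with $\beta>0$ and $0\le\theta_{min}\le\beta$. Each is positive, non-decreasing and at most $\beta$ on $(0,1]$. Hence (H1)--(H3) hold with $q=\exp(-1/\beta^2)$, also when $\theta_{min}=0$.

\section{Ordering}\label{ordering}

An ordered chain stays ordered (Lemma \ref{prefix}). We say that ordering is \emph{guaranteed} if there are constants $A<\infty$ and $\lambda>0$ such that
\begin{equation}\label{tail}
\Prob(\tau>t)\le A\exp(-\lambda t)\qquad(t\ge0)
\end{equation}
for every initial state in $I^N$ and every tie-breaking rule. In particular $\tau$ is then almost surely finite.

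\subsection{Chains of any length}

\begin{theorem}\label{main}
Let $N\ge2$, let $h$ satisfy (H1)--(H3) and let $S$ be infinite. Then ordering of the PLSOM is guaranteed.

More precisely, there are an integer $n$ and finitely many intervals of positive length centred in $S$ with the following property. Suppose that the inputs, which need not be independent or identically distributed, always fall in each of these intervals with conditional probability at least $p>0$ given the past. Then, for every initial state in $I^N$,
\begin{equation}\label{geom}
\Prob(\tau>t)\le(1-p^{n+1})^{\lfloor t/(n+1)\rfloor}.
\end{equation}
\end{theorem}

The distribution $\mu$ may be singular or purely atomic. For example, $S$ may be a single convergent sequence together with its limit.

Conversely, if $N\ge3$ and $|S|\le N$, there is an unordered state that has a weight at every point of $S$. All errors are then zero, and the state never changes. Thus, for bounded input, \emph{ordering is guaranteed for every $N$ if and only if $S$ is infinite}.

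\subsection{Finite input sets}

When all nodes receive a definite share of every update, a number of input values linear in $N$ is enough.

\begin{theorem}\label{finite}
Let $N\ge3$ and let $h$ satisfy (H1)--(H3) and $\inf_\epsilon h(N-1,\epsilon)>0$. This includes (\ref{gauss})--(\ref{theta}) with $\theta_{min}>0$. Then ordering is guaranteed whenever $|S|>3N$. If $r_*\ge D$, it is guaranteed if and only if $|S|>N$.
\end{theorem}

\subsection{Higher-dimensional input}\label{higher}

Now let the $N$ nodes form any lattice in which distinct nodes are at distance at least $1$. In the algorithm, use the Euclidean norm for the error and the lattice distance in place of $|i-c|$.

\begin{theorem}\label{multi}
Let $d\ge2$ and let the support of $\mu$ be a compact convex set $C\subset\R^d$ with non-empty interior. Let $h$ be given by (\ref{gauss})--(\ref{theta}) with $\theta_{min}=0$. Then the hitting time of every non-empty open subset of $C^N$ satisfies a bound of the form (\ref{tail}), uniformly over initial states in $C^N$. Almost surely the PLSOM visits every such set infinitely often.
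\end{theorem}

This includes the neighbourhood function of the 64-node unfolding experiment in \cite{bs}. Such a map comes arbitrarily close to a regular grid with probability one, however tangled it starts. It also returns to tangled states, so order is recurrent but not permanent.

\subsection{Drawbacks}

The constants in (\ref{tail}) come from compactness, and we do not estimate their growth with $N$. Unbounded input is not covered.

We do not claim that (H2) is the weakest possible condition, but some strict decrease is needed. If $h(1,1)=1$, an update with $\epsilon=1$ merges two weights and destroys order. If $N=3$ and $h(1,\epsilon)=h(2,\epsilon)<1$ for all $\epsilon$, the two losing nodes undergo the same increasing affine map and the winner crosses neither. Distinct weights then keep their arrangement for ever.

\section{Analysis}\label{analysis}

The classical method \cite{cf,bp,fl96} exhibits a finite sequence of inputs that orders the map, and shows that a similar sequence must eventually occur. We keep this outline. The difficulty is that we cannot predict how far a PLSOM node will move.

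We therefore let an opponent choose the size of every update and break every tie, within a few constraints that the PLSOM obeys. If the opponent could prevent ordering, it could keep the state inside a closed set of unordered states. This is a standard principle for reachability games, and we borrow the word \emph{viable} for such sets from viability theory \cite{aubin}. Because the set is closed, we may pass to limits of arbitrarily long input sequences, and the slowing down of the PLSOM no longer matters.

The main work is to show that no such set exists. We use only inputs close to one accumulation point of $S$. A growing block of consecutive nodes is first drawn to that point. Nodes are then expelled from one end of the block until an end node of the chain has the smallest weight. Finally the block is grown again from this end node, and the nodes arrive in the right order. Each growth step uses the result for a shorter chain.

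\section{Applications}\label{applications}

\subsection{The nearest-neighbour conjecture}

Let $h(0,\epsilon)=1$ and $h(k,\epsilon)=0$ for $k\ge2$, and let $h(1,\epsilon)\in(0,1)$ be non-decreasing in $\epsilon$. This covers the linear neighbourhood of the three-node result and every Gaussian (\ref{gauss})--(\ref{theta}) cut off after the immediate neighbours. Conditions (H1)--(H3) hold with $q=h(1,1)$, so Theorem \ref{main} proves the conjecture of \cite{bs}.

\subsection{Training on a sample}

Let $S$ be infinite. Draw $m$ independent points from $\mu$, and train by resampling them uniformly. With probability tending to $1$ exponentially fast in $m$, the sample meets each of the intervals of Theorem \ref{main}. Ordering is then guaranteed, with $p=1/m$ in (\ref{geom}). Unlike Theorem \ref{finite}, this applies to narrow neighbourhoods and to $\theta_{min}=0$.

\subsection{Other adaptive learning rates}

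Consider the SOM (\ref{som}) with a fixed $h$ satisfying (H1) and (H2). Let $\alpha(t)$ be chosen in a fixed interval $[\alpha_-,\alpha_+]\subset(0,1)$ by any rule depending on the past and on the current input. These updates are admissible in the sense of Appendix \ref{appA}: take the largest $R<N$ with $h(R)>0$, put $\varphi=\alpha_-h(R)$ and replace $q$ by $\max(q,\alpha_+)$. By Lemma \ref{game} and Proposition \ref{key}, ordering is guaranteed whenever $S$ is infinite. For constant $\alpha$ this overlaps with the known results cited above.

\section{Conclusion}\label{conclusion}

Making the learning rate and the neighbourhood depend on the error does not cost the one-dimensional map its ordering property. Every PLSOM chain satisfying (H1)--(H3) orders under every bounded input distribution with infinite support. Two questions remain: how the ordering time grows with $N$, and how few input values suffice for narrow neighbourhoods.

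\appendix

\section{Proof of guaranteed ordering for a chain of $N$ nodes}\label{appA}

We first describe the freedom given to the opponent and reduce Theorem \ref{main} to a deterministic proposition. We then prove two lemmas on gathering nodes, and finally the proposition.

\subsection{Admissible steps}

Fix $q\in(0,1)$, an integer $R\ge1$, a number $e_0>0$ and a continuous function $\varphi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. An \emph{admissible step} from $w\in\R^N$ with input $x$ has the form
\[
w_i'=w_i+g_{|i-c|}\,(x-w_i).
\]
Here the winner $c$ is any node nearest to $x$, its error is $e=|x-w_c|$, and the \emph{gains} $g_0,g_1,\dots\in[0,1]$ satisfy:
\begin{description}
\item[(A1)] $g_{k+1}\le q\,g_k$ for all $k$;
\item[(A2)] $g_R\ge\varphi(e)$;
\item[(A3)] if $e<e_0$, then $g_0\le q$ and $g_{R+1}=0$.
\end{description}
Every node other than the winner has gain at most $q$. If $e>0$, then $g_0>g_1>\dots>g_R>0$. The space of gain sequences is compact in the product topology, and the conditions are preserved when $w$, $x$ and the gains converge with $c$ fixed. Hence the set of admissible triples $(w,x,w')$ is closed. A \emph{run} is a sequence of consecutive admissible steps.

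For $1\le m\le N$, say that $w$ has property $P_m$ if
\[
w_1<\dots<w_m\quad\text{and}\quad w_m<w_j\ \text{ for all }j>m.
\]
The case $m=N$ of the next lemma is the familiar fact that order is absorbing \cite{cfp,bs}.

\begin{lemma}\label{prefix}
An admissible step with winner $c\le m$ preserves $P_m$. Every admissible step preserves order.
\end{lemma}

\begin{proof}
Put $y_i=w_i-x$ and $a_i=g_{|i-c|}$, so that $y_i'=(1-a_i)y_i$. Let $c\le i<j$ with $i\le m$. Since $w_j>w_c$ and $c$ is nearest to $x$, we have $y_j>0$. Also $y_i<y_j$, $a_j\le a_i$ and $a_j<1$. Therefore
\[
y_i'\le(1-a_j)\max(y_i,0)<y_j'.
\]
The case $i<j\le c$ is symmetric, and these pairs include all the inequalities defining $P_m$. Decreasing states are handled by reflection.
\end{proof}

This proof uses only (A1), so it applies to every step of the PLSOM.

\subsection{Reduction to viable sets}

Let $X$ be a compact metric space, let $C\subset\R^d$ be compact, let $S\subset C$, and let $G\subset X\times C\times X$ be closed. Call $y'$ a \emph{successor} of $(y,x)$ if $(y,x,y')\in G$. A set $K\subset X$ is \emph{viable} for $S$ if it is non-empty and compact and every $(y,x)\in K\times S$ has a successor in $K$.

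\begin{lemma}\label{game}
Suppose that an open set $O\subset X$ meets every viable set. Then there are an integer $n$ and finitely many closed balls of positive radius centred in $S$ with the following property. Let $Y(t)$ be a process in which $Y(t+1)$ is always a successor of $(Y(t),x(t))$. Suppose that, given the past including $Y(t)$, the input $x(t)$ falls in each ball with probability at least $p$. Then, given the past, the process visits $O$ within $n$ steps with probability at least $p^n$.
\end{lemma}

\begin{proof}
Put $W_0=O$. Given the open set $W_k$, let $U_k$ be the set of pairs $(y,x)\in X\times C$ all of whose successors lie in $W_k$. Its complement is a projection of a compact set, so $U_k$ is open. Hence
\[
W_{k+1}=W_k\cup\{y:(y,x)\in U_k\text{ for some }x\in S\}
\]
is open. Let $K=X\setminus\bigcup_kW_k$. If $y\in K$ and $x\in S$, the compact set of successors of $(y,x)$ is contained in no $W_k$. It is therefore not contained in their increasing union, and so it meets $K$. Thus $K$ is empty or viable. It misses $O$, so it is empty, and $X=W_n$ for some $n$.

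We show by induction on $k$ that for each compact $Q\subset W_k$, finitely many balls ensure probability at least $p^k$ of reaching $O$ from $Q$ within $k$ steps. This is trivial for $k=0$. Let $Q\subset W_{k+1}$. Each $y\in Q$ has a compact neighbourhood $V$ such that either $V\subset W_k$, or $V\times(B\cap C)\subset U_k$ for some closed ball $B$ centred in $S$. In the second case the successors of $V\times(B\cap C)$ form a compact subset of $W_k$. If $B$ is one of our balls, this subset is reached from $V$ in one step with probability at least $p$. Cover $Q$ by finitely many such $V$ and apply the induction hypothesis to the resulting compact subsets of $W_k$. The case $k=n$, $Q=X$ is the lemma.
\end{proof}

The next lemma controls the normalising variable. It holds in any dimension, with $D$ the diameter of a compact convex set containing the inputs and the initial weights.

\begin{lemma}\label{normal}
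Suppose that $|S|>N$. There are a number $\delta\in(0,D]$ and $N+1$ balls of positive radius centred in $S$ such that, whatever the present state of the PLSOM, one of the balls has the following property. After an input in that ball, we have for ever
\begin{equation}\label{rbounds}
r_-:=\max(\delta,r_*)\le r(t)\le r_+:=\max(D,r_*).
\end{equation}
\end{lemma}

\begin{proof}
Errors never exceed $D$, which gives the upper bound. Choose $N+1$ points of $S$, and choose $\delta$ so that their mutual distances exceed $4\delta$. Each weight is within $2\delta$ of at most one of them, so one of the points is further than $2\delta$ from all weights. An input within $\delta$ of this point has error at least $\delta$, and $r(t)$ never decreases.
\end{proof}

\begin{lemma}\label{admissible}
Let $N\ge2$. There are $R,e_0,\varphi$ for which every PLSOM step satisfying (\ref{rbounds}) is admissible.
\end{lemma}

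\begin{proof}
Put $g_k=\epsilon h(k,\epsilon)$ for $k<N$ and $g_k=0$ for $k\ge N$, with all gains zero if $e=0$. Then (H2) gives (A1).

Let $R$ be the largest $k<N$ such that $h(k,\epsilon)>0$ for all $\epsilon\in(0,1]$. By (H1), $R\ge1$. By (H3), $g_R\ge f(e):=(e/r_+)h(R,e/r_+)$, and $f$ is positive and non-decreasing on $(0,D]$. So (A2) holds with
\[
\varphi(e)=\frac1D\int_0^{\min(e,D)}f(s)\,ds.
\]

Finally choose $\epsilon_0\in(0,q]$, so small that $h(R+1,\epsilon_0)=0$ in case $R<N-1$. Since $\epsilon\le e/r_-$, (A3) holds with $e_0=r_-\epsilon_0$.
\end{proof}

In the rest of this appendix, viability refers to admissible steps. A state is \emph{positive} if all its weights are positive.

\begin{proposition}\label{key}
Let $N\ge1$, and let $S\subset\R$ be a compact set containing arbitrarily small positive numbers. Every set $K\subset\R^N$ that is viable for $S$ contains a sequence of positive ordered states converging to $(0,\dots,0)$.
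\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}, given Proposition \ref{key}]
The infinite compact set $S$ has an accumulation point. After translating, and reflecting if necessary, we may assume that it contains arbitrarily small positive numbers. Take the parameters of Lemma \ref{admissible}. By the proposition, Lemma \ref{game} applies with $X=I^N$, $C=I$ and $O$ the set of ordered states.

Use the balls of Lemmas \ref{game} and \ref{normal} together. Whatever the past, one step establishes (\ref{rbounds}) with probability at least $p$. All later steps are then admissible, and the next $n$ steps order the map with probability at least $p^n$. Iteration gives (\ref{geom}). For independent inputs with distribution $\mu$, each ball has positive probability because its centre is in $S$. This gives (\ref{tail}).
\end{proof}

\subsection{Gathering nodes}

A \emph{block} is a non-empty set $[a,b]=\{a,\dots,b\}$ of consecutive nodes. A sequence of states $v^n$ \emph{collapses on} a block $J'$ if it converges and its limit vanishes exactly at the nodes of $J'$. Such a sequence is \emph{graded around} a block $J\subset J'$ if, for all large $n$,
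\[
|v_i^n|<|v_j^n|\quad\text{whenever $j\in J'\setminus J$, and $i$ is in $J$ or strictly between $J$ and $j$.}
\]

Consider a finite run from $w$ to $v$ with all inputs in $[0,\eta]$ and all winners in a block $J$. Let $\Pi_j$ be the product of the factors $1-g_{|j-c|}$ along the run. Then
\begin{equation}\label{affine}
v_j=\Pi_jw_j+\xi_j,\qquad 0\le\xi_j\le\eta.
\end{equation}
Let $j\notin J$, and let $j'$ be the next node beyond $j$, going away from $J$. At each step the gain of $j'$ is at most $q$ times that of $j$. Since $1-qa\ge(1-a)^q$ for $a\in[0,1]$, we get
\begin{equation}\label{ratio}
\Pi_{j'}\ge\Pi_j^{\,q}\ge\Pi_j>0.
\end{equation}
So along any sequence of such runs, $\Pi_{j'}\to0$ implies $\Pi_j\to0$, and $\Pi_j\to0$ implies $\Pi_{j'}/\Pi_j\to\infty$.

\begin{lemma}\label{seed}
Consider an infinite run with constant input $0$, started at a state $w$ with no zero weight. Its first winner $c$ wins at every step. Its states collapse on a block containing $c$, and are graded around $\{c\}$.
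\end{lemma}

\begin{proof}
Suppose that $c$ wins a step and that the other weights are non-zero. They stay non-zero, since their gains are at most $q$. If $e>0$, then $c$ has strictly the largest gain. If $e=0$, then $c$ stays at $0$. In both cases $c$ is the unique node nearest to $0$ after the step. Hence $c$ always wins.

The errors are non-increasing. If their limit were positive, (A2) would bound $g_0$ away from zero, contradicting $e'=(1-g_0)e$. So the weight of $c$ tends to $0$. Each other weight equals $\Pi_jw_j$, and the products $\Pi_j$ are non-increasing in time, hence convergent. The two consequences of (\ref{ratio}), with $J=\{c\}$, show that the zero set of the limit is a block and that the states are graded.
\end{proof}

\begin{lemma}\label{growth}
Assume Proposition \ref{key} for all chains with fewer than $N$ nodes. Let $S$ and $K\subset\R^N$ be as in the proposition, and let $w^n\in K$ collapse on a block $J\ne[1,N]$. After passing to a subsequence, there are runs in $K$ from $w^n$ to states $v^n$, with inputs in $S$ and winners in $J$, such that:
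\begin{enumerate}
\item $v^n$ collapses on a block $J'$ strictly containing $J$;
\item every node of $J'$ is within distance $R$ of $J$;
\item $v^n$ is graded around $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=\lim w^n$. Choose positive numbers $\eta_n\to0$ with $\eta_n\ge|w_i^n|$ for all $i\in J$. Fix $n$ so large that $\eta=\eta_n$ satisfies $2\eta<e_0$ and $3\eta<\sqrt\eta<|w_j^n|$ for all $j\notin J$. Put $S_\eta=S\cap[0,\eta]$; this set contains $0$ and arbitrarily small positive numbers. Call a state $u$ \emph{separated} if
\[
|u_i|\le\eta\quad(i\in J),\qquad |u_j|\ge\sqrt\eta\quad(j\notin J).
\]
The state $w^n$ is separated. In a step from a separated state with input in $S_\eta$, the winner is in $J$ and the weights of $J$ remain in $[-\eta,\eta]$.

\medskip\noindent
\emph{Claim: some run in $K$ from $w^n$, with inputs in $S_\eta$, reaches a state that is not separated.}

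Suppose not, and let $L$ be the closure of the set of states reached by such runs. All states of $L$ are separated. Since $K$ is compact and admissibility is a closed condition, $L$ is viable for $S_\eta$.

Let $L_0$ be the set of minimisers of $\sum_{j\notin J}|u_j|$ on $L$. In a step from $u\in L$ with input in $S_\eta$, a node $j\notin J$ with gain $a$ satisfies
\[
|u_j'|\le(1-a)|u_j|+a\eta\le|u_j|,
\]
and the last inequality is strict if $a>0$. Thus every such step from $L_0$ into $L$ ends in $L_0$ and gives gain zero to all nodes outside $J$. In particular $L_0$ is viable for $S_\eta$. All winners lie in $J$, so the projection of $L_0$ to the coordinates in $J$ is viable for $S_\eta$ as a set of states of the shorter chain $J$.

Choose a positive $s\in S_\eta$. By the proposition for the chain $J$, some $u\in L_0$ is ordered on $J$ and has $0<u_i<s$ for all $i\in J$. In this state, one end of $J$ is the unique winner for input $0$, and the other end is the unique winner for input $s$. (If $|J|=1$, the two ends coincide.) Both errors are positive. At least one end of $J$ has a neighbour outside $J$, and when that end wins, the neighbour has gain $g_1\ge g_R>0$. This contradiction proves the claim.

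\medskip
Let $v^n$ be the first state that is not separated on a run given by the claim, and let $\Pi_j^n$ be the products up to that state. All winners up to that state are in $J$, so $|v_i^n|\le\eta_n$ for $i\in J$. Some node outside $J$ has $|v_j^n|<\sqrt{\eta_n}$. On the other hand, the preceding state was separated and losing nodes have gain at most $q$, so
\begin{equation}\label{lower}
|v_j^n|\ge(1-q)\sqrt{\eta_n}-\eta_n\qquad(j\notin J).
\end{equation}
Hence $\eta_n/|v_j^n|\to0$, and (\ref{affine}) gives
\begin{equation}\label{asymp}
\frac{v_j^n}{\Pi_j^n\,w_j}\to1\qquad(j\notin J).
\end{equation}

Pass to a subsequence along which every $\Pi_j^n$ converges and one fixed node outside $J$ has $|v_j^n|<\sqrt{\eta_n}$. Then $v^n$ converges, and its limit vanishes exactly on
\[
J'=J\cup\{j\notin J:\Pi_j^n\to0\},
\]
which is strictly larger than $J$. By (\ref{ratio}), $J'$ is a block. All errors in the runs are at most $2\eta_n<e_0$, so by (A3) a node further than $R$ from $J$ has $\Pi_j^n=1$ and is not in $J'$. Finally, (\ref{lower}) gives the grading inequalities with $i\in J$, while (\ref{ratio}) and (\ref{asymp}) give the others.
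\end{proof}

\subsection{Proof of Proposition \ref{key}}

We use induction on $N$, so Lemma \ref{growth} is available. For $N=1$ the argument below never invokes it.

\medskip\noindent
\textbf{Step 1: gathering the whole chain.} Suppose that $w\in K$ has a zero weight. Choose a positive $s\in S$ with $2s<(1-q)|w_j|$ for all non-zero $w_j$, and take a step in $K$ with input $s$. The winner moves from $0$ to $g_0s>0$. Each non-zero weight stays non-zero, because $|w_j'|\ge(1-q)|w_j|-s$. Repeating this, we find a state in $K$ with no zero weight.

From this state, present the input $0$ for ever while staying in $K$. By Lemma \ref{seed} the states collapse on a block. Apply Lemma \ref{growth} until the block is the whole chain. We obtain
\begin{equation}\label{gathered}
v^n\in K,\qquad v^n\to(0,\dots,0),
\end{equation}
graded around a block, which is a proper block if $N\ge2$. Consequently, for large $n$, the maximum of $|v_j^n|$ is attained only at end nodes of the chain.

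In particular $(0,\dots,0)\in K$. Fix $\eta_0\in(0,e_0)$. The set $K\cap[0,\eta_0]^N$ is then non-empty, and it is viable for $S\cap[0,\eta_0]$. Replace $K$ and $S$ by these smaller sets, and construct (\ref{gathered}) again inside them. From now on all weights are non-negative and all errors are less than $e_0$. By (A3), every step takes positive states to positive states.

\medskip\noindent
\textbf{Step 2: expelling nodes from a block.} Suppose that a sequence $v^n\in K$ collapses on $[1,b]$, with limit $v$. Choose a positive $s\in S$ with $2s<v_j$ for all $j>b$, and take a step in $K$ with input $s$ from each $v^n$. For large $n$, the winner is a node of largest weight among those of $[1,b]$.

Suppose that this winner is $b$ for infinitely many $n$. Taking a limit of these steps, we obtain a state $u\in K$ with
\[
u_i=g_{b-i}\,s\quad(i\le b),\qquad u_j>s\quad(j>b).
\]
The limiting error is $s\in(0,e_0)$, so $g_0>\dots>g_R>0=g_{R+1}$. There are two cases.
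\begin{enumerate}
\item[(a)] If $b\le R+1$, then $u$ is positive and has property $P_1$.
\item[(b)] If $b>R+1$, then $u$ vanishes exactly on $[1,b-R-1]$.
\end{enumerate}

\medskip\noindent
\textbf{Step 3: making an end node the smallest.} Apply Step 2 to the sequence (\ref{gathered}), with $b=N$. One of the two end nodes wins infinitely often. Reversing the numbering of the nodes changes neither admissibility nor the statement to be proved, so we may assume that it is $N$. We get either case (a), or a state $u\in K$ that vanishes exactly on $[1,a]$, where $1\le a<N$.

In the second case apply Lemma \ref{growth} to the constant sequence $u$. It gives a sequence that collapses on $[1,b]$ with $a<b\le a+R$, and is graded around $[1,a]$. For large $n$, node $b$ has strictly the largest weight in $[1,b]$, so Step 2 applies. We get either case (a), or a state of $K$ that vanishes exactly on $[1,a']$, where
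\[
1\le a'=b-R-1<a.
\]
This descent must stop. Hence $K$ contains a positive state with property $P_1$.

\medskip\noindent
\textbf{Step 4: sorting.} From that state, present the input $0$ for ever while staying in $K$. The first winner is node $1$. By Lemma \ref{seed}, we obtain positive states that collapse on some block $[1,m]$ and are graded around $\{1\}$. The weights of the nodes beyond $m$ have positive limits, so these states eventually have property $P_m$.

Suppose now that $m<N$, and that $w^n\in K$ are positive states with property $P_m$ collapsing on $[1,m]$. Lemma \ref{growth} gives positive states $v^n\in K$ collapsing on $[1,m']$, with $m'>m$. All winners in its runs lie in $[1,m]$, so $v^n$ has property $P_m$ by Lemma \ref{prefix}. For large $n$, the grading gives
\[
v_m^n<v_{m+1}^n<\dots<v_{m'}^n,
\]
and the weights beyond $m'$ have positive limits. Thus $v^n$ has property $P_{m'}$ for large $n$.

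After finitely many repetitions we reach $m=N$. The resulting states are positive and ordered, and converge to $(0,\dots,0)$. This proves Proposition \ref{key}, and with it Theorem \ref{main}.\qed

\section{Proof of guaranteed ordering for finite input sets}\label{appB}

We prove Theorem \ref{finite}. The idea of moving the whole chain between two input values is that of Flanagan's two-interval argument for the SOM \cite{fl96}. The necessity of $|S|>N$ was shown after Theorem \ref{main}.

Put $\kappa=\inf_\epsilon h(N-1,\epsilon)>0$. This time we keep $r$ in the state and take $X=I^N\times[r_-,r_+]$. Call $(w',r')$ a successor of $((w,r),x)$ if $w'$ results from an admissible step, with the parameters of Lemma \ref{admissible}, in which
\[
r'=\max(r,e),\qquad g_0=e/r',\qquad g_{N-1}\ge\kappa g_0.
\]
This relation is closed, and the PLSOM obeys it once (\ref{rbounds}) holds. By Lemmas \ref{game} and \ref{normal}, it suffices to find an ordered state in every viable set.

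Let $\rho$ be the largest value of $r$ in a viable set, and let $K$ be the set of $w$ for which $(w,\rho)$ belongs to it. Since $r$ cannot decrease, every $w\in K$ and $x\in S$ have error $e\le\rho$, and admit a step into $K$ with $g_0=e/\rho$ and $g_{N-1}\ge\kappa g_0$.

\begin{lemma}\label{whole}
Suppose that $w\in K$ and $x\in S$ have error $e\in(0,\rho)$. If $x$ is presented for ever, using such steps, then all weights tend to $x$. If moreover the first winner is an end node and all weights of $w$ lie on the same side of $x$, the states are eventually ordered.
\end{lemma}

\begin{proof}
Translate so that $x=0$, and apply Lemma \ref{seed}. The errors tend to $0$, while every factor $1-g_0$ is positive. Hence the sum of the gains $g_0$ along the run diverges. Every node has gain at least $\kappa g_0$, so the states collapse on the whole chain. They are graded around the winner, and no weight changes sign. This gives the second assertion.
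\end{proof}

Take any $w\in K$. At most $3N$ points are at distance $0$ or $\rho$ from a weight. So if $|S|>3N$, some $x\in S$ has error in $(0,\rho)$. The same is true if $r_*\ge D$ and $|S|>N$. Indeed, an error equal to $\rho$ is then possible only when all weights are at one end of $I$, and in that case at most two points have error $0$ or $\rho$. Otherwise at most $N$ points do.

By Lemma \ref{whole}, the state $(x,\dots,x)$ belongs to $K$. Thus all points of $S$ are within $\rho$ of $x$. Since $|S|\ge4$, some $y\in S$ has $0<|y-x|<\rho$. One step from $(x,\dots,x)$ with input $y$ gives a state $u\in K$ with
\[
u_j=x+g_{|j-c|}(y-x),\qquad 1>g_0>\dots>g_{N-1}>0.
\]
All its weights lie strictly between $x$ and $y$. A node nearest to $x$ is one that is furthest from $c$ along the chain, so it is an end node. Lemma \ref{whole}, applied to $u$ and $x$, gives an ordered state in $K$.\qed

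\section{Proof of recurrence for higher-dimensional input}\label{appC}

We prove Theorem \ref{multi}. The point is that for small errors the PLSOM is close to the algorithm without neighbours, so nodes can be moved one at a time.

Let $D$ be the diameter of $C$, and let $r_\pm$ be as in Lemma \ref{normal}. When $\theta_{min}=0$, each function in (\ref{theta}) is at most $2\beta\epsilon$. Put
\[
\psi(e)=\exp\bigl(-r_-^2/(2\beta e)^2\bigr),\qquad\psi(0)=0.
\]
Then $\psi$ is continuous, $\psi<1$, and $\psi(e)/e\to0$ as $e\to0$. Once (\ref{rbounds}) holds, every PLSOM step has the form $w_i'=w_i+a_i(x-w_i)$, where for some nearest node $c$ with error $e$,
\[
e/r_+\le a_c\le\min(1,e/r_-),\qquad 0\le a_j\le\psi(e)\,a_c\quad(j\ne c).
\]
These conditions define a closed successor relation on $X=C^N$. We show that its only viable set is $C^N$. Lemmas \ref{game} and \ref{normal} then give the tail bound for every non-empty open set, from any time onwards. Applying this to a countable base gives the last assertion of the theorem. So let $K$ be viable.

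\medskip\noindent
\textbf{Step 1: separating the weights.} Choose $w\in K$ with the largest number of distinct weights. Suppose that two nodes share a point $z$. Take a step in $K$ with an input $x\in C$, $x\ne z$, very close to $z$. The winner is a node at $z$ and has a strictly larger gain than the other nodes there, so it separates from them. No node moves by more than $D\|x-z\|/r_-$, so distinct weights stay distinct. This contradicts the choice of $w$. Hence all weights of $w$ are distinct.

\medskip\noindent
\textbf{Step 2: moving one node.} Let $w\in K$ and $y\in C$. Suppose that the segment from $w_i$ to $y$ is at distance at least $\Delta>0$ from all other weights. Take $\eta>0$ so small that $\eta<\Delta/2$ and $D^2\psi(\eta)/\eta<\Delta/2$. As long as the weight of node $i$ is further than $\eta$ from $y$, present the point of the segment that lies $\eta$ ahead of it, and take a step in $K$.

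While node $i$ keeps winning, it advances along the segment by $a_i\eta\ge\eta^2/r_+$ at each step. The sum of its gains is therefore at most $D/\eta$, and every other node moves in total by at most $D^2\psi(\eta)/\eta<\Delta/2$. By induction, node $i$ does win at every step, and the procedure ends. Let $\eta\to0$. Since $K$ is closed, it contains the state obtained from $w$ by replacing $w_i$ with $y$.

\medskip\noindent
\textbf{Step 3: reaching a dense set.} Start from the state of Step 1, and use short segments to move all weights to distinct interior points of $C$. Since $d\ge2$, the interior of $C$ with finitely many points removed is polygonally connected. By Step 2 we can therefore move the nodes, one at a time, to any $N$ distinct interior points that differ from the present weights. Such configurations are dense in $C^N$, and $K$ is closed. Hence $K=C^N$.\qed

\begin{thebibliography}{99}

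\bibitem{aubin}
Aubin, J.-P., 1991. Viability Theory. Birkh\"auser.

\bibitem{bs}
Berglund, E., Sitte, J., 2007. The Parameter-Less Self-Organizing Map algorithm. arXiv:0705.0199.

\bibitem{bp}
Bouton, C., Pag\`es, G., 1993. Self-organization and a.s.\ convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli. Stochastic Processes and their Applications 47, 249--274.

\bibitem{cf}
Cottrell, M., Fort, J.-C., 1987. \'Etude d'un processus d'auto-organisation. Annales de l'Institut Henri Poincar\'e (B) 23, 1--20.

\bibitem{cfp}
Cottrell, M., Fort, J.-C., Pag\`es, G., 1998. Theoretical aspects of the SOM algorithm. Neurocomputing 21, 119--138. arXiv:0704.1696.

\bibitem{eos}
Erwin, E., Obermayer, K., Schulten, K., 1992. Self-organizing maps: ordering, convergence properties and energy functions. Biological Cybernetics 67, 47--55.

\bibitem{fl96}
Flanagan, J.~A., 1996. Self-organisation in Kohonen's SOM. Neural Networks 9, 1185--1197.

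\bibitem{fl97}
Flanagan, J.~A., 1997. Self-organisation in the one-dimensional SOM with a reduced width neighbourhood. In: Proc.\ of WSOM'97, pp.\ 268--273.

\bibitem{fl01}
Flanagan, J.~A., 2001. Self-organization in the one-dimensional SOM with a decreasing neighborhood. Neural Networks 14, 1405--1417.

\bibitem{fp95}
Fort, J.-C., Pag\`es, G., 1995. On the a.s.\ convergence of the Kohonen algorithm with a general neighborhood function. Annals of Applied Probability 5, 1177--1216.

\bibitem{fp96}
Fort, J.-C., Pag\`es, G., 1996. About the Kohonen algorithm: strong or weak self-organization? Neural Networks 9, 773--785.

\bibitem{kohonen}
Kohonen, T., 1990. The self-organizing map. Proc.\ of the IEEE 78, 1464--1480.

\bibitem{sadeghi}
Sadeghi, A.~A., 1998. Self-organization property of Kohonen's map with general type of stimuli distribution. Neural Networks 11, 1637--1643.

\end{thebibliography}

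\end{document}
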